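\documentclass{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{prob}{Problem}

\DeclareMathOperator{\trace}{tr}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\range}{\mathrm{Range}}
\newcommand{\Hfrak}{\mathfrak{H}}
\newcommand{\Sscr}{\mathscr{S}}
\newcommand{\Lscr}{\mathscr{L}}

\begin{document}
\title{On the Solvability of a Parametric Spectral Estimation Problem: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhu and Baggio used degree theory to show that a parametric spectral estimation problem of Ferrante, Pavon, and Zorzi is solvable for every bounded and coercive matrix-valued prior and every positive definite covariance matrix compatible with the filter bank. We give a short proof of the same theorem. It consists of two elementary estimates and one application of Brouwer's fixed point theorem, and it relies on no previously solved case of the problem.
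\end{abstract}

\section{Introduction}

The subject of this note is the recovery of a matrix spectral density from the state covariance of a linear filter. This approach to spectral estimation goes back to Byrnes, Georgiou, and Lindquist \cite{BGL-00}, and a prior density was brought into it in \cite{GL-03}. It covers, among other things, rational covariance extension (cf.\ \cite{Gthesis,BLGM-95}).

Since many densities match the same covariance, one is usually selected by minimizing a divergence from the prior; see, e.g., \cite{GL-03,FPR-08,GL-17}. Ferrante, Pavon, and Zorzi \cite{FPZ-10} chose instead to search within a prescribed parametric family. Solvability then amounts to the surjectivity of a finite-dimensional map $\omega$, which they established when the prior is a scalar density multiplied by a constant positive definite matrix. Zhu and Baggio \cite[Thm.~1]{ZB-19} obtained surjectivity for all bounded and coercive priors. The subsequent papers \cite{Zhu-17,Zhu-18} treat well-posedness for special priors. To our knowledge, the proof in \cite{ZB-19} is the only one available in the general case.

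That proof follows the degree-theoretic tradition of \cite{Gthesis,BLGM-95} and deforms the prior into the identity. It uses the degree of proper continuous maps, Sard's theorem, the properness of the homotopy (adapted from \cite[Thm.~11.4.1]{FPZ-10}), and a homeomorphism theorem for spectral factors \cite[Thm.~A.5.5]{Avventi}. For the identity prior, it also uses that $\omega$ is continuously differentiable \cite[Lemma~1]{ZB-19} and bijective \cite[Thm.~11.4.2]{FPZ-10}.

Here we prove the same theorem with none of these ingredients. Apart from the existence of the spectral factor, which is needed to state the problem, our only nonelementary tool is \emph{Brouwer's fixed point theorem}. Given the covariance matrix $\Sigma$, the main observation is that the single inequality
\[
\langle\omega(\Lambda)-\Sigma,\ \Sigma-\Lambda\rangle\le0
\]
confines the parameter $\Lambda$ to the interior of an explicit compact convex set. A fixed point of the projected residual step on that set satisfies this inequality. It is therefore interior, and its residual vanishes.

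Some of the devices below are borrowed. The projected step, combined with an \emph{a priori} bound, is the standard way to solve a variational inequality \cite{HS-66}, \cite[Ch.~I]{KS-80}. The identity \eqref{trace_id} is the one that makes the iterations of \cite{PF-06,FPZ-10} preserve the trace, and it serves here as Walras' law does in existence proofs for economic equilibria. The use of a Lipschitz bound to keep a denominator away from zero is familiar in moment problems, cf.\ \cite{BL-08}. Finally, the continuity of spectral factorization is known in far greater generality \cite{Barclay,ESS}. Our inequality \eqref{factor_est} is a symmetric variant of estimates such as \cite[Lemma~5.2]{Barclay}, and its right-hand side is a divergence studied in \cite{JNG-12}.

The note is organized in the following way. Section~\ref{SecProb} states the problem and derives a few basic identities. Section~\ref{SecExist} recalls the fixed point theorem, proves the existence result, and specializes it to covariance extension. Section~\ref{SecConcl} comments on the questions that the proof does not reach.

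\subsection*{List of symbols}

\begin{itemize}
\item $\Tbb$, the unit circle; $\int F:=\int_{-\pi}^{\pi}F(e^{j\theta})\frac{\mathrm d\theta}{2\pi}$.
\item $\Omega:=\{z\in\Cbb:|z|\ge1\}\cup\{\infty\}$.
\item $(\cdot)^*$, conjugate transpose, taken pointwise for functions on $\Tbb$; $(\cdot)^{-*}$, its inverse matrix.
\item $\|\cdot\|$, the Frobenius norm.
\item $\Hfrak_n$, the real Euclidean space of $n\times n$ Hermitian matrices, with $\langle X,Y\rangle:=\trace(XY)$.
\item $C(\Tbb;\Hfrak_m)$, the continuous functions from $\Tbb$ to $\Hfrak_m$.
\item $\Sscr_m$, the bounded and coercive densities, i.e., the measurable $\Psi\colon\Tbb\to\Hfrak_m$ with $aI\le\Psi\le bI$ for some $a,b>0$.
\end{itemize}

\section{The parametric estimation problem}\label{SecProb}

Let $A\in\Cbb^{n\times n}$ have spectral radius less than one, let $B\in\Cbb^{n\times m}$ have rank $m$, and let $(A,B)$ be reachable. The filter bank
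\[
G(z):=(zI-A)^{-1}B
\]
is then smooth and of rank $m$ on $\Tbb$. A stationary input with spectral density $\Phi$ produces the state covariance $\int G\Phi G^*$. Accordingly, define
\[
\Gamma\colon C(\Tbb;\Hfrak_m)\to\Hfrak_n,\qquad\Phi\mapsto\int G\Phi G^*,
\]
and write $\range_+\Gamma$ for the set of positive definite matrices in the linear space $\range\,\Gamma$. For $X\in\Hfrak_n$ put $Q_X:=G^*XG$. The parameter set is
\[
\Lscr_+^\Gamma:=\{\Lambda\in\range\,\Gamma\,:\,Q_\Lambda>0\text{ on }\Tbb\}.
\]
It contains $\range_+\Gamma$, because $G$ has rank $m$.

The classical spectral factorization theorem says that a rational matrix function which is finite and positive definite on $\Tbb$ equals $W^*W$ there, for a unique square rational $W$ such that
\begin{itemize}
\item $W$ and $W^{-1}$ are analytic on $\Omega$, and
\item $W(\infty)$ is lower triangular with positive diagonal entries.
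\end{itemize}
For $\Lambda\in\Lscr_+^\Gamma$, let $W_\Lambda$ be this factor of $Q_\Lambda$. It is the factor used in \cite[Lemma~11.4.1]{FPZ-10} and \cite{ZB-19}.

\begin{prob}\label{problem}
Given $\Psi\in\Sscr_m$ and $\Sigma\in\range_+\Gamma$, find $\Lambda\in\Lscr_+^\Gamma$ such that $\omega(\Lambda)=\Sigma$, where
\begin{equation}\label{omega}
\omega(\Lambda):=\int G\Phi_\Lambda G^*,\qquad
\Phi_\Lambda:=W_\Lambda^{-1}\Psi W_\Lambda^{-*}.
\end{equation}
\end{prob}

We shall need three known identities, whose derivations are included for completeness. First, for $X\in\Hfrak_n$ and bounded measurable $\Phi\colon\Tbb\to\Hfrak_m$, cyclicity of the trace gives
\begin{equation}\label{adjoint}
\Big\langle X,\int G\Phi G^*\Big\rangle=\int\trace(Q_X\Phi).
\end{equation}
Hence $X\perp\range\,\Gamma$ if and only if $Q_X=0$ (for ``only if'', take $\Phi=Q_X$). By \eqref{adjoint}, $\omega(\Lambda)$ is orthogonal to every such $X$, so it belongs to $\range\,\Gamma$ even when $\Psi$ is discontinuous. It is also positive definite, since $\Phi_\Lambda$ is coercive and $\int GG^*>0$ by reachability. Thus $\omega$ maps $\Lscr_+^\Gamma$ into $\range_+\Gamma$.

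Second, $Q_\Lambda\Phi_\Lambda=W_\Lambda^*\Psi W_\Lambda^{-*}$ is similar to $\Psi$, so \eqref{adjoint} yields
\begin{equation}\label{trace_id}
\langle\Lambda,\omega(\Lambda)\rangle=\int\trace\Psi
\qquad\text{for all }\Lambda\in\Lscr_+^\Gamma.
\end{equation}

Third, for each $\Lambda\in\Lscr_+^\Gamma$ there is $C\in\Cbb^{m\times n}$ such that
\begin{equation}\label{CG}
W_\Lambda(z)=zCG(z).
\end{equation}
Indeed, on $\Tbb$ the function $W_\Lambda$ is the product of the absolutely convergent series $(zGW_\Lambda^{-1})^*\Lambda=\sum_{k\ge0}H_kz^k$ and $zG=\sum_{\ell\ge0}A^\ell Bz^{-\ell}$. For $\ell\ge0$, its coefficient of $z^{-\ell}$ is therefore $CA^\ell B$, with $C:=\sum_{k\ge0}H_kA^k$. As $W_\Lambda$ contains no positive powers of $z$, this is \eqref{CG}.

\section{Solvability of the problem}\label{SecExist}

\subsection{A short review of the fixed point tools}

Let $K$ be a nonempty compact convex subset of a finite-dimensional Euclidean space $V$. We use two textbook facts, both found in \cite[Ch.~I]{KS-80}.
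\begin{itemize}
\item Brouwer's theorem. Every continuous map from $K$ to itself has a fixed point.
\item Each $Y\in V$ has a unique nearest point $P_K(Y)$ in $K$. The map $P_K$ is continuous, and
\begin{equation}\label{projection}
\langle Y-P_K(Y),\,X-P_K(Y)\rangle\le0\quad\forall X\in K.
\end{equation}
\end{itemize}

\subsection{Proof of surjectivity}

Fix $\Psi\in\Sscr_m$. Each of the next two lemmas rests on one estimate.

\begin{lemma}\label{lem_cont}
The map $\omega$ is continuous on $\Lscr_+^\Gamma$.
\end{lemma}
\begin{proof}
For $\Lambda,X\in\Lscr_+^\Gamma$, put $U:=W_\Lambda W_X^{-1}$. Both $U$ and $U^{-1}$ are analytic on $\Omega$, so $\int U^{\pm1}=U(\infty)^{\pm1}$. The matrix $U(\infty)$ is triangular with diagonal entries $d_i>0$, whence
\[
\int\trace(U+U^{-1})=\sum_{i=1}^m(d_i+d_i^{-1})\ge2m.
\]
Moreover, $\|U\|^2=\trace(Q_\Lambda Q_X^{-1})$ and $\|U^{-1}\|^2=\trace(Q_XQ_\Lambda^{-1})$ on $\Tbb$. Expanding the squares, we obtain
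\begin{multline}\label{factor_est}
\int\big(\|U-I\|^2+\|U^{-1}-I\|^2\big)\\
\le\int\trace\big(Q_\Lambda Q_X^{-1}+Q_XQ_\Lambda^{-1}-2I\big).
\end{multline}
Now let $X\to\Lambda$. Then $Q_X$ converges uniformly to the coercive function $Q_\Lambda$, so the right-hand side tends to zero. Hence $W_X^{-1}=W_\Lambda^{-1}U\to W_\Lambda^{-1}$ in $L^2(\Tbb)$. Since $G$ and $\Psi$ are bounded, \eqref{omega} and the Cauchy--Schwarz inequality give $\omega(X)\to\omega(\Lambda)$.
\end{proof}

\begin{lemma}\label{lem_bound}
For each $\Sigma\in\range_+\Gamma$ there are $R,\varepsilon>0$ with the following property. If $\Lambda\in\Lscr_+^\Gamma$ and
\begin{equation}\label{key}
\langle\omega(\Lambda)-\Sigma,\ \Sigma-\Lambda\rangle\le0,
\end{equation}
then $\|\Lambda\|<R$ and $Q_\Lambda>\varepsilon I$ on $\Tbb$.
\end{lemma}
\begin{proof}
By \eqref{trace_id}, inequality \eqref{key} reads
\begin{equation}\label{sum}
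\langle\Sigma,\Lambda\rangle+\langle\Sigma,\omega(\Lambda)\rangle
\le c:=\|\Sigma\|^2+\int\trace\Psi.
\end{equation}
Choose $a>0$ such that $\Sigma\ge aI$, $Q_\Sigma\ge aI$, and $\Psi\ge aI$. We bound the two terms on the left from below.

With $C$ as in \eqref{CG} we have $Q_{C^*C-\Lambda}=0$, so $\Lambda$ is the orthogonal projection of $C^*C$ onto $\range\,\Gamma$. As $\Sigma$ lies in that space,
\[
\langle\Sigma,\Lambda\rangle=\langle\Sigma,C^*C\rangle
\ge a\trace(C^*C)\ge a\|C^*C\|\ge a\|\Lambda\|.
\]
Next, $\Phi_\Lambda\ge aW_\Lambda^{-1}W_\Lambda^{-*}=aQ_\Lambda^{-1}$, so \eqref{adjoint} gives
\[
\langle\Sigma,\omega(\Lambda)\rangle=\int\trace(Q_\Sigma\Phi_\Lambda)
\ge a^2\int\trace Q_\Lambda^{-1}>0.
\]
It now follows from \eqref{sum} that
\[
\|\Lambda\|<R:=c/a,\qquad\int\trace Q_\Lambda^{-1}\le c/a^2.
\]

Since $G$ is smooth on $\Tbb$, the functions $\theta\mapsto Q_X(e^{j\theta})$ with $\|X\|\le R$ have a common Lipschitz constant $L>0$. Let $\mu>0$ be the minimum over $\Tbb$ of the least eigenvalue of $Q_\Lambda$, attained at $e^{j\theta_0}$. The least eigenvalue of $Q_\Lambda(e^{j(\theta_0+t)})$ is then at most $\mu+L|t|$. Consequently,
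\[
\frac{c}{a^2}\ge\int\trace Q_\Lambda^{-1}
\ge\frac1\pi\int_0^\pi\frac{\mathrm dt}{\mu+Lt}
>\frac1{\pi L}\log\frac{\pi L}{\mu},
\]
and so $\mu>\varepsilon:=\pi L\exp(-\pi Lc/a^2)$. Neither $R$ nor $\varepsilon$ depends on $\Lambda$.
\end{proof}

\begin{thm}[Zhu and Baggio]\label{thm_exist}
For every $\Psi\in\Sscr_m$, the map $\omega\colon\Lscr_+^\Gamma\to\range_+\Gamma$ is onto. Equivalently, Problem~\ref{problem} always has a solution.
\end{thm}
\begin{proof}
Given $\Sigma\in\range_+\Gamma$, take $R$ and $\varepsilon$ from Lemma~\ref{lem_bound}. In the space $V=\range\,\Gamma$, the set
\[
K:=\{X\in V\,:\,\|X\|\le R,\ Q_X\ge\varepsilon I\text{ on }\Tbb\}
\]
is compact, convex, and contained in $\Lscr_+^\Gamma$. It contains $\Sigma$ by Lemma~\ref{lem_bound}, because $\Sigma\in\Lscr_+^\Gamma$ and \eqref{key} holds trivially for $\Lambda=\Sigma$.

By Lemma~\ref{lem_cont} and Brouwer's theorem, the map
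\[
K\to K,\qquad X\mapsto P_K\big(X+\omega(X)-\Sigma\big)
\]
has a fixed point $\Lambda$. For $Y=\Lambda+\omega(\Lambda)-\Sigma$, inequality \eqref{projection} becomes
\begin{equation}\label{VI}
\langle\omega(\Lambda)-\Sigma,\ X-\Lambda\rangle\le0\quad\forall X\in K.
\end{equation}
The choice $X=\Sigma$ gives \eqref{key}. By Lemma~\ref{lem_bound}, both inequalities defining $K$ are strict at $\Lambda$, so $\Lambda$ is an interior point of $K$ in $V$. We may therefore take $X=\Lambda+t(\omega(\Lambda)-\Sigma)$ in \eqref{VI} with a small $t>0$. This yields $\|\omega(\Lambda)-\Sigma\|^2\le0$, that is, $\omega(\Lambda)=\Sigma$.
\end{proof}

\subsection{Specialization to covariance extension}

As in \cite[Cor.~1]{ZB-19}, a bank of delays leads to the following statement.

\begin{cor}
Let $\Sigma_k=\Sigma_{-k}^*\in\Cbb^{m\times m}$, $|k|\le p$, be such that the block-Toeplitz matrix $\Sigma:=[\Sigma_{i-\ell}]_{i,\ell=0}^p$ is positive definite, and let $\Psi\in\Sscr_m$. Then there is a matrix polynomial $D(z)=\sum_{k=0}^pD_kz^{-k}$, invertible at every point of $\Omega$, such that
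\[
\int z^kD^{-1}\Psi D^{-*}=\Sigma_k,\qquad k=0,1,\dots,p.
\]
\end{cor}
\begin{proof}
Let $A$ be the upper block shift with $p+1$ block rows, and let $B$ be the last block column of the identity. The blocks of $G$ are then $z^{i-p-1}I_m$, $i=0,\dots,p$, so the $(i,\ell)$ block of $\int G\Phi G^*$ is $\int z^{i-\ell}\Phi$. In particular, $\Sigma=\Gamma\big(\sum_{|k|\le p}\Sigma_kz^{-k}\big)$ lies in $\range_+\Gamma$. Take $\Lambda$ from Theorem~\ref{thm_exist} and set $D:=W_\Lambda$, which has the required form by \eqref{CG}.
\end{proof}

\section{Concluding remarks}\label{SecConcl}

The existence theorem of \cite{ZB-19} for bounded and coercive priors has been obtained with the prior and the covariance held fixed throughout, and without differentiating $\omega$. The argument also locates the solutions. Each of them satisfies \eqref{key} with equality, and hence obeys the explicit bounds found in the proof of Lemma~\ref{lem_bound}.

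Two questions raised in \cite{ZB-19} lie beyond this method. One is uniqueness, which is known for priors $\psi I$ with $\psi$ scalar, positive, and continuous \cite{FPZ-10,Zhu-17}. The other is the convergence of the iteration proposed in \cite{FPZ-10}. Brouwer's theorem gives no information on either, and we make no claim that iterating the projected map above converges.

\end{document}
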